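\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath, amsfonts, amsthm}

\def\R{\mathbb{R}}
\def\rE{\mathrm{E}}
\def\rB{\mathrm{B}}
\def\rS{\mathrm{S}}
\def\rF{\mathrm{F}}
\def\cV{\mathcal{V}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cD{\mathcal{D}}
\def\cR{\mathcal{R}}
\newcommand{\q}{\mathfrak{q}}
\newcommand*\der{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{A short proof of second-order bias\\ for switching Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Sharma's second-order error representation
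for the [SEBES] discretization of switching Hamiltonian Monte Carlo, including the
uniform geometric ergodicity on which it rests. The minorization condition comes from
one Lipschitz estimate. The error term comes from the odd part of a single curve of
densities, in which the switching does not appear. The argument needs no lower bound
on the refreshment rate, no derivatives of the switching rates, and four derivatives
of the potentials instead of eight.
\end{abstract}

{\small\noindent\textbf{\textit{AMS subject classifications.}} 65C30, 65C40, 60J05, 47D06}

\section{Introduction}

A finite mixture of Gibbs distributions can be sampled by a process that follows one
component at a time and changes component at random times \cite{Tre25}. Sharma
\cite{Sha26} combined this idea with randomized Hamiltonian Monte Carlo \cite{BRSS17}
and discretized the resulting dynamics by symmetric splitting. The main theorem of
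\cite{Sha26}, Theorem~4.4 there, concerns the splitting [SEBES] with step $h$. It
identifies the bias of the invariant measure as an explicit term of order $h^2$ plus
$\mathcal O(h^3)$, for all measurable observables of at most quadratic growth. It
depends on Theorem~4.1 there, which gives geometric ergodicity uniformly in $h$.

This paper proves both theorems. We keep Sharma's outline, namely Harris' theorem
followed by the discrete Poisson equation, and replace the three estimates that make up
nearly all of the work.
\begin{itemize}
\item[(i)] \emph{Minorization.} The proof in \cite{Sha26} uses a recursion for the
Jacobian of the numerical trajectory, Gronwall's lemma, determinant bounds and a
quantitative inverse function theorem, on a time interval tuned to the initial set. We
use only that, on a fixed short interval, the motion between refreshments differs from
the identity by a $\frac12$-Lipschitz map.
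\item[(ii)] \emph{Lyapunov drift.} Dynkin's formula and two generator identities take
the place of the moment calculations for the random coefficients of the integrator.
\item[(iii)] \emph{Error expansion.} In \cite{Sha26} five operators are expanded on test
functions, the products of their remainders are transposed, and the Poisson solution is
mollified. We work on densities throughout. The exact identity \eqref{eq:key} leaves
two operators to expand, and cancels the even powers of $h$ in their expansion.
\end{itemize}

We know of no proof of these theorems other than that of \cite{Sha26}. Ergodicity
uniform in $h$ has been established for discretizations of kinetic Langevin dynamics
\cite{LMS16,DEMS21} and of other piecewise deterministic samplers \cite{BDM23}. The
ideas we borrow are credited at the end of Section~\ref{sec:main}. Beyond elementary
tools, we quote two general results, Harris' theorem and the bounded perturbation
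theorem for operator groups. Both are stated where they are used.

We write $z=(x,v)\in\R^{2d}$, $\Lip$ for the Lipschitz constant and $\Leb$ for Lebesgue
measure. Constants $C$, and those implied by $\mathcal O(\cdot)$, depend neither on $h$
nor on the state.

\section{Switching Hamiltonian Monte Carlo}

Let $\cM=\{1,\dots,m\}$. Given weights $w_i>0$ and potentials $U(\cdot\,;i)>0$, the
target $\mu$ is the probability measure on $\R^{2d}\times\cM$ with density
\begin{equation}
\rho(x,v,i)=\mathcal Z^{-1}w_i\,e^{-U(x;i)-|v|^2/2}.
\end{equation}
Fix $\lambda>0$ and $\phi\in(0,\pi/2]$. A \emph{refreshment} replaces $v$ by
$v\cos\phi+\xi\sin\phi$, where $\xi\sim\mathcal N(0,I_d)$ is drawn independently. Let
$\cR$ be its Markov operator. Let $Q(x)$ be the matrix with off-diagonal entries
$\q_{ij}(x)$ and diagonal entries $-\q_i(x)=-\sum_{j\ne i}\q_{ij}(x)$. The dynamics has
generator $\rE+\rB+\rS$, where
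\begin{equation}
\rE f=v\cdot\nabla_xf+\lambda(\cR f-f),\qquad
\rB f=-\nabla U(x;i)\cdot\nabla_vf,\qquad
\rS f=\sum_{j\in\cM}Q_{ij}(x)f(x,v,j).
\end{equation}
The rates are tied to the target by the balance condition
\begin{equation}\label{eq:balance}
\sum_{i\neq j}\q_{ij}(x)\rho(x,v,i)=\q_j(x)\rho(x,v,j),\qquad j\in\cM .
\end{equation}
In \cite{Sha26} this is part of the construction of the sampler, and is ensured by
detailed balance. The next two assumptions are those of \cite{Sha26}.

\begin{assumption}\label{as:1}
Each $U(\cdot\,;i)$ is $C^2$ and has an $L$-Lipschitz gradient. The rates $\q_{ij}$ are
bounded and Lipschitz.
\end{assumption}

\begin{assumption}\label{as:2}
For some $\kappa>0$ and $\ell\in\R$, we have $x\cdot\nabla U(x;i)\ge\kappa|x|^2-\ell$ for
all $x$ and $i$. The rates $\q_{ij}$, $i\ne j$, are everywhere positive.
\end{assumption}

Put $\bar\q=\sup_{x,i}\q_i(x)$. The assumptions give $|\nabla U|\le L|x|+C$ and, by
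integration along rays, $\kappa|x|^2/4-C\le U\le C(1+|x|^2)$. In particular, $\mu$ has
finite moments.

\section{Numerical integrator}

Each of $\rE$, $\rB$, $\rS$ generates a Markov semigroup that can be simulated exactly.
Under $P^\rE_t$ the particle flies freely, $\dot x=v$, and is refreshed at the jump times
of a Poisson process of rate $\lambda$. Under $P^\rB_t$ it receives the kick
$v\mapsto v-t\nabla U(x;i)$. Under $P^\rS_t$ only the regime moves, with transition
matrix $e^{tQ(x)}$. The [EBE] and [SEBES] schemes have the kernels
\begin{equation}
\cP^{\mathrm{EBE}}_h=P^\rE_{h/2}P^\rB_hP^\rE_{h/2},\qquad
\cP_h=P^\rS_{h/2}\,\cP^{\mathrm{EBE}}_h\,P^\rS_{h/2}.
\end{equation}

\section{Main Results}\label{sec:main}

Let $W=1+\cV$, where $\cV$ is any positive definite quadratic form in $z$. The choice
of $\cV$ affects only the constants.

\begin{theorem}[Geometric ergodicity]\label{thm:erg}
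Let Assumptions~\ref{as:1}--\ref{as:2} hold. Suppose that
\[
\text{\rm(a)}\ \ \lambda\sin^2\phi>2L/\sqrt\kappa
\qquad\text{or}\qquad
\text{\rm(b)}\ \ \text{condition \eqref{eq:balance} holds.}
\]
Then there are $h_0\in(0,1)$ and $K,\gamma>0$ with the following property. For
$0<h\le h_0$, the kernel $\cP_h$ has a unique invariant probability measure $\mu_h$, and
every measurable $\varphi$ with $|\varphi|\le W$ satisfies
\begin{equation}
|\cP_h^k\varphi-\mu_h(\varphi)|\le Ke^{-\gamma kh}\,W,\qquad k\ge0 .
\end{equation}
\end{theorem}

Case (a) contains \cite[Theorem~4.1]{Sha26}, whose hypothesis implies
$\lambda\sin^2\phi>2\sqrt2L/\sqrt\kappa$. We deduce the theorem from two lemmas. Set
\[
\tau=\frac{\log(3/2)}{1+L},\qquad n=\lfloor\tau/h\rfloor ,
\]
and let $\nu$ be the uniform distribution on $\{|z|\le1\}\times\{1\}$.

\begin{lemma}\label{lem:minor}
Let Assumptions~\ref{as:1}--\ref{as:2} hold. For every $r>0$ there is $\alpha\in(0,1)$
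such that $\cP_h^{2n}((z,i),\cdot)\ge\alpha\nu$ whenever $|z|\le r$, $i\in\cM$ and
$0<h\le\tau$.
\end{lemma}

\begin{lemma}\label{lem:drift}
Under the hypotheses of Theorem~\ref{thm:erg}, there are a function $H\ge1$ with
$W/C\le H\le CW$ and constants $\eta,b>0$ such that $\cP_hH\le(1-\eta h)H+bh$ for all
sufficiently small $h$.
\end{lemma}

We turn to the bias. Write $\langle f,g\rangle=\sum_i\int f(z,i)g(z,i)\der z$. Let
$L^\infty_\cV$ and $L^{1,\cV}$ be the spaces with norms
$|f|_{L^\infty_\cV}=\sup|f|/W$ and $|g|_{L^{1,\cV}}=\langle W,|g|\rangle$. For
$\varphi\in L^\infty_\cV$, Theorem~\ref{thm:erg} shows that the series
$\Psi=-h\sum_{k\ge0}(\cP_h^k\varphi-\mu_h(\varphi))$ converges in $L^\infty_\cV$ and
solves the discrete Poisson equation, with a bound uniform in $h$:
\begin{equation}\label{eq:poisson}
\frac{\cP_h-I}{h}\,\Psi=\varphi-\mu_h(\varphi),\qquad
|\Psi|_{L^\infty_\cV}\le\frac{hK}{1-e^{-\gamma h}}\,|\varphi|_{L^\infty_\cV}
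\le C|\varphi|_{L^\infty_\cV}.
\end{equation}
If $\cR^*$ denotes the action of a refreshment on densities, the formal adjoints of the
generators are
\[
\rE^*g=-v\cdot\nabla_xg+\lambda(\cR^*g-g),\qquad
\rB^*g=\nabla U(x;i)\cdot\nabla_vg,\qquad
\rS^*g=\sum_{j\in\cM}Q_{ji}(x)g(x,v,j).
\]

\begin{assumption}\label{as:3}
Each $U(\cdot\,;i)$ is $C^4$, and $p\rho\in L^{1,\cV}$ whenever $p$ is a polynomial in $v$
and in the partial derivatives of $U(x;i)$ of orders $1$ to $4$.
\end{assumption}

This follows from Assumption~3 of \cite{Sha26}, which asks for the same up to order $8$,
for the rates as well as the potentials.

\begin{theorem}[Error representation]\label{thm:bias}
Let Assumptions~\ref{as:1}--\ref{as:3} and \eqref{eq:balance} hold, with any $\lambda>0$.
Let $0<h\le h_0$ and $\varphi\in L^\infty_\cV$, and let $\Psi$ satisfy
\eqref{eq:poisson}. Then $\mathcal S^*\rho\in L^{1,\cV}$ and
\begin{equation}\label{eq:main}
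\big|\mu(\varphi)-\mu_h(\varphi)-h^2\langle\Psi,\mathcal S^*\rho\rangle\big|
\le C|\varphi|_{L^\infty_\cV}\,h^3,
\end{equation}
where $C$ does not depend on $\varphi$ and, with $[\cdot,\cdot]$ the commutator,
\begin{align*}
\mathcal S^*={}&\tfrac1{12}[\rB^*,[\rB^*,\rE^*]]-\tfrac1{24}[\rE^*,[\rE^*,\rB^*]]\\
&+\tfrac1{12}[\rB^*+\rE^*,[\rB^*+\rE^*,\rS^*]]-\tfrac1{24}[\rS^*,[\rS^*,\rB^*+\rE^*]].
\end{align*}
\end{theorem}

\begin{corollary}
Under the same hypotheses, $\sup_{|\varphi|\le W}|\mu(\varphi)-\mu_h(\varphi)|\le Ch^2$.
The total variation, bounded-Lipschitz and $1$-Wasserstein distances between $\mu$ and
$\mu_h$ are also $\mathcal O(h^2)$.
\end{corollary}

The first claim follows from \eqref{eq:poisson} and \eqref{eq:main}. The second follows
because the test functions for these distances are bounded by $CW$ after a constant is
subtracted.

Classical analyses of such errors need derivative bounds for the Kolmogorov or Poisson
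equation of the exact dynamics \cite{TT90,MST10}. The device that avoids them here,
pairing \eqref{eq:poisson} with $\rho$, is taken from \cite{Sha26}. It also appears, for a
different sampler, in \cite{Shd26}. Taylor expansion of semigroups is a standard way to
study splittings of unbounded operators \cite{JL00,HO09}, and formal expansions on the
Gibbs density appear in \cite{LM13}. Identity \eqref{eq:key} rests on the classical view
of a symmetric method as a half step composed with its adjoint method
\cite[Chapter~II]{HLW06}.

Minorization by two refreshments is used in \cite{Sha26} and, for the exact dynamics, in
\cite[Proposition~3.7]{BRSS17}, which adapts \cite{EL08}. That the final position of a
short leapfrog trajectory is an invertible function of the initial velocity is exploited
in \cite{DMS17,BRE21}. In case (b), our Lyapunov function is that of
\cite[Lemma~3.2]{BRSS17}, evaluated in the current regime. In case (a) we omit its
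potential energy term, and so use a quadratic function as in \cite{Sha26}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:erg}}

Call a map $F:\R^N\to\R^N$ \emph{near the identity} if $\Lip(F-\Id)\le\frac12$. Such a
map is a bijection by the contraction principle, and it multiplies distances by factors
in $[\frac12,\frac32]$. Hence, for all points $y$ and Borel sets $O$,
\begin{equation}\label{eq:near}
|y|\le2|F(y)-F(0)|,\qquad \Leb(F^{-1}(O))\ge(2/3)^N\Leb(O).
\end{equation}
Call a random vector $Y$, depending on some parameters, \emph{spread} if on each ball its
law dominates $\delta\Leb$, where $\delta>0$ depends on the ball but not on the
parameters. By \eqref{eq:near}, if $Y$ is spread, then so is $F(Y)$. The map $F$ may
depend on the parameters too, provided that $F(0)$ stays bounded.

\begin{proof}[Proof of Lemma~\ref{lem:minor}]
Put $T=nh\in[\tau/2,\tau]$. Constants in this proof may depend on $r$.

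\emph{Step 1: the flow.} In regime $1$, $n$ steps of [EBE] from $z$ give the value at
time $T$ of a process $(X_u,V_u)$ that flies freely, is kicked at the times
$(k-\frac12)h$, $1\le k\le n$, and is refreshed at rate $\lambda$. Let $\Phi_{s,t}$ be its
motion over $(s,t]\subset[0,T]$ in the absence of refreshments. This is a composition of
flights and kicks. A flight of duration $u$ differs from $\Id$ by a $u$-Lipschitz map,
and a kick by an $hL$-Lipschitz map. The quantity $1+\Lip(F-\Id)$ is submultiplicative
under composition. Also, a flight or a kick multiplies $1+|y|$, $y\in\R^{2d}$, by at most
$1+u$ or $1+Ch$. Therefore
\begin{equation}\label{eq:flow}
\Lip(\Phi_{s,t}-\Id)\le e^{(1+L)T}-1\le\tfrac12,\qquad |\Phi_{s,t}(y)|\le C(1+|y|).
\end{equation}
These bounds remain true if the regime varies from kick to kick.

\emph{Step 2: two refreshments.} With probability
$e^{-\lambda T}\lambda^2T^2/8\ge1/C$ there are exactly two refreshments in $[0,T]$, at
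times $s<t$ with $t-s\ge T/2$. Condition on these times, which almost surely are not kick
times, and regard $(h,z,s,t)$ as parameters.

By \eqref{eq:flow}, $X_s$ is deterministic and bounded, and $V_s$ is Gaussian with
bounded mean and covariance $\sin^2\!\phi\,I_d$. So $V_s$ is spread. Writing
$\Phi^v$ for the velocity component of $\Phi$, we have
\[
X_t=X_s+(t-s)F(V_s),\qquad F(w):=\frac1{t-s}\int_s^t\Phi^v_{s,u}(X_s,w)\der u .
\]
By \eqref{eq:flow}, $F(0)$ is bounded, and $F$ is near the identity because it is an
average of such maps. As $\tau/4\le t-s\le\tau$, the position $X_t$ is spread. Moreover,
\eqref{eq:flow} and \eqref{eq:near} give
\[
|V_{t-}|\le C(1+|V_s|)\le C(1+|X_t|).
\]
Given $V_s$, the velocity $V_t$ is Gaussian with mean $V_{t-}\cos\phi$ and covariance
$\sin^2\!\phi\,I_d$. Its conditional density at $w$ is therefore bounded below as long as
$(X_t,w)$ stays in a fixed ball. Hence $(X_t,V_t)$ is spread in $\R^{2d}$, and by
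\eqref{eq:flow} so is $(X_T,V_T)=\Phi_{t,T}(X_t,V_t)$. Averaging over $(s,t)$ gives
\begin{equation}\label{eq:ebe}
(\cP_h^{\mathrm{EBE}})^n((z,1),\cdot)\ge\nu/C,\qquad |z|\le r .
\end{equation}

\emph{Step 3: the regime.} The matrix $Q+\bar\q I$ has nonnegative entries, so
$e^{uQ}\ge e^{-\bar\q u}\big(I+u(Q+\bar\q I)\big)$ entrywise for $u\ge0$. Thus an S step at
position $x$ keeps the regime with probability at least $e^{-\bar\q h/2}$, and changes it
from $i\ne1$ to $1$ with probability at least $e^{-\bar\q h/2}\q_{i1}(x)h/2$. In
particular, as kernels,
\begin{equation}\label{eq:dom}
\cP_h^n\ge e^{-\bar\q T}(\cP_h^{\mathrm{EBE}})^n .
\end{equation}

Now run $n$ steps of [SEBES] from $(z,i)$ with $|z|\le r$. If there is no refreshment,
\eqref{eq:flow} keeps the trajectory in a ball $\{|y|\le r'\}$, whatever the regimes. On
this ball all the rates $\q_{j1}$, $j\neq1$, are at least some $\q_*>0$. For $i\ne1$ and
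$1\le k\le n$, consider the event that there is no refreshment and that the only change
of regime is from $i$ to $1$, in the first S step of iteration $k$. These $n$ events are
disjoint, and each has probability at least $e^{-(\lambda+\bar\q)T}\q_*h/2$. For $i=1$,
use the event with no refreshment and no change of regime. In both cases
\[
\cP_h^n\big((z,i),\{|y|\le r'\}\times\{1\}\big)\ge e^{-(\lambda+\bar\q)\tau}\min\{1,\q_*\tau/4\}.
\]
For the next $n$ steps, apply \eqref{eq:dom} and then \eqref{eq:ebe} with $r'$ in place
of $r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $\theta=0$ if (a) holds, and $\theta=1$ otherwise. Define
\[
H=1+2\theta U(x;i)+|v|^2+c\,x\cdot v+a|x|^2,\qquad
c=\tfrac12\lambda\sin^2\phi,\quad a=\tfrac12c\lambda(1-\cos\phi).
\]
Since $\sin^2\phi\le2(1-\cos\phi)$, we have $a\ge c^2/2$. So the quadratic part of $H$ is
positive definite, $H\ge1$, and $W/C\le H\le CW$. From $\rE|v|^2=2c(d-|v|^2)$,
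$\rE(x\cdot v)=|v|^2-\lambda(1-\cos\phi)\,x\cdot v$ and $\rE|x|^2=2x\cdot v$, we get
\begin{equation}\label{eq:gen}
\rE H=2cd-c|v|^2+2\theta\,v\cdot\nabla U,\qquad \rB H=-(2v+cx)\cdot\nabla U .
\end{equation}
Consequently, for some $\eta>0$,
\[
(\rE+\rB)H\le-c\,(|v|^2+\kappa|x|^2)+2(1-\theta)(L|x|+C)|v|+C\le-2\eta H+C .
\]
When $\theta=0$, the last step uses $2L|x||v|\le(L/\sqrt\kappa)(|v|^2+\kappa|x|^2)$ and
$c>L/\sqrt\kappa$, which is (a).

Let $\rF\in\{\rE,\rB\}$ and $0\le t\le1$. Up to time $1$, the $\rF$-motion from $z$ is
bounded by $C(1+|z|+\sum_j|\xi_j|)$, where the sum runs over the refreshments and has
finite moments of all orders. Hence $P^\rF_tW\le CW$, and Dynkin's formula
$P^\rF_tf=f+\int_0^tP_s^\rF\rF f\der s$ holds for every $C^1$ function $f$ whose gradient
grows at most linearly. Such an $f$ has $\rF f=\mathcal O(W)$, so
$P_t^\rF f=f+\mathcal O(tW)$. By \eqref{eq:gen} and Assumption~\ref{as:1}, this applies to
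$H$, $\rE H$ and $\rB H$. Dynkin's formula for $H$ then gives
$P_t^\rF H=H+t\,\rF H+\mathcal O(t^2W)$. Applying the three substeps in turn, we find for
small $h$ that
\begin{equation}\label{eq:ebedrift}
\cP_h^{\mathrm{EBE}}H=H+h(\rE+\rB)H+\mathcal O(h^2W)\le(1-\eta h)H+Ch .
\end{equation}

Finally, $\rS H\le C$. Indeed, $\rS H=2\theta\sum_{j\ne i}\q_{ij}\Delta_{ij}$ with
$\Delta_{ij}=U(x;j)-U(x;i)$. If $\theta=1$, then \eqref{eq:balance} gives
$\q_{ij}\le\bar\q\,(w_j/w_i)e^{-\Delta_{ij}}$, and hence
$\q_{ij}\Delta_{ij}\le\bar\q\,w_j/w_i$. It follows that $P^\rS_{h/2}H\le H+Ch$, which
together with \eqref{eq:ebedrift} proves the lemma.
\end{proof}

We use Harris' theorem in the following form \cite[Theorems~1.2, 1.3 and~3.2]{HM11}.
\emph{Let a Markov kernel $P$ and a measurable function $H\ge1$ satisfy
$PH\le\beta H+b'$ with $\beta\in(0,1)$. Suppose that $P(y,\cdot)\ge\alpha\nu$ whenever
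$H(y)\le R$, where $\alpha\in(0,1)$, $\nu$ is a probability measure and
$R>2b'/(1-\beta)$. Then $P$ has a unique invariant probability measure $\pi$, with
$\pi(H)\le b'/(1-\beta)$, and $|P^lf-\pi(f)|\le C\vartheta^lH$ for all $l\ge0$ and
$|f|\le H$. The constants $C$ and $\vartheta\in(0,1)$ depend only on
$\alpha,\beta,b',R$.}

Choose $h_0\le\min\{\tau,1/\eta\}$ within the range of Lemma~\ref{lem:drift}. Iterating
that lemma gives $\cP_h^kH\le e^{-\eta kh}H+b/\eta$. We have $2nh\ge\tau$, and the
sublevel sets of $H$ are bounded. So, by Lemma~\ref{lem:minor}, Harris' theorem applies to
$P=\cP_h^{2n}$ with $\beta=e^{-\eta\tau}$, $b'=b/\eta$, and $\alpha,R$ independent of $h$.
Let $\mu_h$ be the invariant measure of $P$. Since $\mu_h\cP_h$ is also $P$-invariant,
$\mu_h$ is the unique invariant probability measure of $\cP_h$. Write $k=2nl+j$ with
$0\le j<2n$. If $|\varphi|\le W$, then $|\cP_h^j\varphi|\le CH$, and so
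$|\cP_h^k\varphi-\mu_h(\varphi)|\le C\vartheta^lW$. As $l\ge kh/(2\tau)-1$,
Theorem~\ref{thm:erg} follows. \qed

\subsection{Proof of Theorem~\ref{thm:bias}}

In this subsection, remainders of densities are measured in $L^{1,\cV}$.

\emph{Step 1: the substeps extend to groups on $L^{1,\cV}$.} Flights and kicks send a
density $g$ to $g(x-tv,v,i)$ and to $g(x,v+t\nabla U(x;i),i)$. Both flows preserve volume,
and change $W$ by a bounded factor for $|t|\le1$. They therefore define groups of bounded
operators on $L^{1,\cV}$. These groups are strongly continuous, since continuous
functions of compact support are dense. By the fundamental theorem of calculus along the
flow, a $C^1$ function $g\in L^{1,\cV}$ lies in the domain of the generator as soon as
$v\cdot\nabla_xg$, respectively $\nabla U\cdot\nabla_vg$, lies in $L^{1,\cV}$. The
operators $\cR^*$ and $\rS^*$ are bounded, because $\cR W\le CW$ and $\bar\q<\infty$.

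The bounded perturbation theorem \cite[Theorems~III.1.3 and~III.1.10]{EN00}, applied in
both time directions, says the following. \emph{If $A$ generates a strongly continuous
group and $D$ is bounded, then $A+D$, with the domain of $A$, generates a strongly
continuous group, and for $t\ge0$}
\[
e^{t(A+D)}=e^{tA}+\sum_{k\ge1}\int_{0<t_1<\dots<t_k<t}
e^{(t-t_k)A}D\cdots De^{(t_2-t_1)A}De^{t_1A}\der t_1\cdots\der t_k .
\]
For $A=-v\cdot\nabla_x-\lambda$ and $D=\lambda\cR^*$, this series is the E step
decomposed according to the number and times of the refreshments. So all three substeps
act on densities through strongly continuous groups, and
$\langle\cP_hf,g\rangle=\langle f,\cP_h^*g\rangle$ for $f\in L^\infty_\cV$ and
$g\in L^{1,\cV}$, where
\[
\cP_h^*=e^{t\rS^*}e^{t\rE^*}e^{2t\rB^*}e^{t\rE^*}e^{t\rS^*},\qquad t=h/2 .
\]

\emph{Step 2: Taylor's formula.} For $0\le k\le4$, let $\cD_k$ consist of the functions
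$p\rho$, where $p$ is a polynomial in $v$ and in the derivatives of $U$ of orders $1$ to
$k$. By Assumption~\ref{as:3}, $\rho\in\cD_0\subset\dots\subset\cD_4\subset L^{1,\cV}$. A
refreshment is reversible for the standard Gaussian law, so $\cR^*(p\rho)=(\cR p)\rho$.
Hence
\begin{equation}\label{eq:poly}
\begin{aligned}
\rE^*(p\rho)&=\big(-v\cdot\nabla_xp+(v\cdot\nabla U)\,p+\lambda(\cR p-p)\big)\rho,\\
\rB^*(p\rho)&=\big(\nabla U\cdot\nabla_vp-(v\cdot\nabla U)\,p\big)\rho .
\end{aligned}
\end{equation}
Since $\cR$ preserves polynomials in $v$, both operators map $\cD_k$ into $\cD_{k+1}$ for
$k\le3$. By Step~1, $\cD_3$ lies in the domains of both generators. Taylor's formula with
integral remainder therefore gives, for $\rF\in\{\rE,\rB\}$ and $|t|\le1$,
\begin{equation}\label{eq:taylor}
e^{t\rF^*}g=\sum_{j=0}^{3-k}\frac{t^j}{j!}(\rF^*)^jg+\mathcal O(|t|^{4-k}),
\qquad g\in\cD_k,\quad 0\le k\le3 .
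\end{equation}
Also, \eqref{eq:poly} with $p=1$ and the balance condition \eqref{eq:balance} give
\begin{equation}\label{eq:inv}
(\rB^*+\rE^*)\rho=0,\qquad \rS^*\rho=0 .
\end{equation}

\emph{Step 3: one step from equilibrium.} Consider the curve
$\rho_t=e^{t\rB^*}e^{t\rE^*}\rho$, $t\in\R$. We have $e^{t\rE^*}e^{t\rB^*}\rho_{-t}=\rho$
by the group property, and $e^{t\rS^*}\rho=\rho$ by \eqref{eq:inv}. Therefore
\begin{equation}\label{eq:key}
\cP_h^*\rho-\rho=e^{t\rS^*}e^{t\rE^*}e^{t\rB^*}(\rho_t-\rho_{-t}),\qquad t=h/2 .
\end{equation}
Apply \eqref{eq:taylor} first to $e^{t\rE^*}\rho$ and then to each
$e^{t\rB^*}(\rE^*)^k\rho$. The groups are uniformly bounded for $|t|\le1$, so
\[
\rho_t=\sum_{j+k\le3}\frac{t^{j+k}}{j!\,k!}(\rB^*)^j(\rE^*)^k\rho+\mathcal O(t^4).
\]
In $\rho_t-\rho_{-t}$ the even powers cancel, and the linear term vanishes by
\eqref{eq:inv}. For $t=h/2$ this leaves $h^3\sigma+\mathcal O(h^4)$, where
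\[
\sigma=\tfrac1{24}\big((\rB^*)^3+3(\rB^*)^2\rE^*+3\rB^*(\rE^*)^2+(\rE^*)^3\big)\rho\in\cD_3 .
\]
Each of the three exponentials in \eqref{eq:key} maps $\sigma$ to $\sigma+\mathcal O(h)$,
by \eqref{eq:taylor} with $k=3$ and the boundedness of $\rS^*$. Thus
\begin{equation}\label{eq:defect}
\cP_h^*\rho-\rho=h^3\sigma+\mathcal O(h^4).
\end{equation}

\emph{Step 4: conclusion.} Integrate the Poisson equation \eqref{eq:poisson} against
$\rho$, and use \eqref{eq:defect} with the bound on $\Psi$:
\[
\mu(\varphi)-\mu_h(\varphi)=h^{-1}\langle\Psi,\cP_h^*\rho-\rho\rangle
=h^2\langle\Psi,\sigma\rangle+\mathcal O\big(h^3|\varphi|_{L^\infty_\cV}\big).
\]
It remains to check that $\sigma=\mathcal S^*\rho$. In the two brackets of
$\mathcal S^*$ that contain $\rS^*$, every product has $\rB^*+\rE^*$ or $\rS^*$ as its
rightmost factor. By \eqref{eq:inv}, these brackets annihilate $\rho$. Expanding the other
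two gives
\[
24\,\mathcal S^*\rho=\big(2(\rB^*)^2\rE^*-4\rB^*\rE^*\rB^*+2\rE^*(\rB^*)^2
-(\rE^*)^2\rB^*+2\rE^*\rB^*\rE^*-\rB^*(\rE^*)^2\big)\rho .
\]
Substituting $\rB^*\rho=-\rE^*\rho$ turns both this expression and $24\sigma$ into
$\big(2(\rB^*)^2+3\rB^*\rE^*+(\rE^*)^2\big)\rE^*\rho$. This proves \eqref{eq:main}. \qed

\section{Concluding remarks}

We have obtained the ergodicity theorem and the error representation of \cite{Sha26}
under weaker hypotheses. The proof also shows that $\mathcal S^*\rho$ does not depend on
the switching rates, which enter the leading term of the bias only through $\Psi$. Two
questions are not addressed here.
\begin{itemize}
\item[(i)] Which rates satisfying \eqref{eq:balance} make
$\langle\Psi,\mathcal S^*\rho\rangle$ small for a given observable?
\item[(ii)] The constants $K$ and $\gamma$ come from a minorization and depend poorly on
the dimension. Estimate \eqref{eq:defect} does not use them, so sharper mixing bounds in
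$L^\infty_\cV$ would transfer directly to the bias. What bounds hold for strongly convex
potentials?
\end{itemize}

\end{document}
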